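# OPTIMALITY CONDITIONS FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS: COHYPOMONOTONE CASE

Claude

*Autonomous unpublished manuscript*

We study programs with a locally Lipschitz objective, a closed set of parameters and a smooth variational inequality over a convex polyhedron as a constraint. Outrata proved Mordukhovich-type optimality conditions for strongly regular complementarity constraints. We show that they hold whenever the linearized equilibrium problem is cohypomonotone and uniquely solvable, and the objective is strictly differentiable along the directions in which perturbed linearized equilibria are not unique. Strong regularity implies all three assumptions. No further constraint qualification is needed, and Guignard's may fail. The same conditions hold at pessimistic local solutions, where unique solvability can be relaxed to a sharp maximum of the objective over the linearized equilibria. Within the cohypomonotone class, unique solvability and sharpness are the weakest possible requirements on the derivatives with respect to the equilibrium variable.

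## INTRODUCTION

In a mathematical program with equilibrium constraints (MPEC) one chooses a parameter, and the objective is evaluated at a solution of a variational inequality that depends on it. The standard first-order conditions for such programs are expressed through Mordukhovich's normal cone and are known as M-stationarity. The work closest to ours falls into four groups.

(i) Outrata [14, Theorem 3.2] proved M-stationarity for a nonlinear complementarity problem (NCP) that is strongly regular in the sense of Robinson [17]. This assumption involves only the derivative with respect to the equilibrium variable. The objective may be any locally Lipschitz function, and the parameters may range over any closed set.

(ii) Strong regularity can be replaced by a qualification condition on the whole constraint system. Examples are the absence of abnormal multipliers and calmness [15, 19, 20], Guignard's condition for smooth objectives [5], and asymptotic regularity [12]. The last two are among the weakest known, and both are hard to verify from the data.

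(iii) Conditions sharper than M-stationarity are given in [6, 7, 8], under Guignard's condition or stronger assumptions.

(iv) If the equilibria are not unique, one may minimize the worst value of the objective. For pessimistic bilevel programs, the lower subdifferential conditions of [3] require qualification conditions and involve convex combinations of multipliers.

Our aim is to keep the conclusion and the type of assumption in (i), while allowing the equilibria to be nonunique and to jump. Theorem 3.2 replaces strong regularity by three conditions. The linearized problem must be cohypomonotone, a property shared by the monotone and the strongly regular problems. It must have a unique solution. Finally, the objective must be strictly differentiable along a certain subspace, which is trivial under strong regularity. The theorem therefore contains [14, Theorem 3.2]. For a monotone NCP with a smooth objective, the only remaining requirement is that one homogeneous linear system has no nonzero solution. Example 3.1 satisfies our assumptions and violates every condition listed in (ii).

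We derive Theorem 3.2 from Theorem 3.1, which gives the same conditions at pessimistic local solutions and covers equilibria that are not isolated. To our knowledge both results are new. They enlarge the range of validity of M-stationarity; they do not sharpen it as the works in (iii) do.

The proof perturbs the equilibrium problem by the gradient of the objective, so that the worst equilibrium is selected. This device is due to Molodtsov [13], see also [10], where it serves to approximate pessimistic problems. We show that, in the polyhedral setting, the selection persists for a whole cone of perturbations, much as in the exact perturbation of linear programs [11]. This persistence bounds the multipliers and takes the place of a constraint qualification.

Section 1 states the problem and the tools. Section 2 examines the linearized equilibrium map. Section 3 contains the optimality conditions, their limits and examples.

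We write $\partial f$ and $N_\Omega$ for Mordukhovich's (limiting) subdifferential and normal cone, $T_C$ for the tangent cone to a convex set $C$, and $\operatorname{Gph}$ for the graph of a multifunction. The unit matrix is $E$ and the closed unit ball is $\mathbb B$. Subscripts select components of vectors and submatrices.

## 1. PROBLEM FORMULATION AND PRELIMINARIES

Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be continuously differentiable and let $C\subset\mathbb R^m$ be a nonempty convex polyhedron. Denote by $S(x)$ the solution set of
$$0\in F(x,y)+N_C(y).\tag{1.1}$$
The NCP is the case $C=\mathbb R^m_+$. For a locally Lipschitz function $f$ and a closed set $\omega\subset\mathbb R^n$ we consider the MPEC
$$\text{minimize } f(x,y)\quad\text{subject to}\quad y\in S(x),\ \ x\in\omega .\tag{1.2}$$

Fix a feasible pair $(\hat x,\hat y)$ and put
$$\hat F=F(\hat x,\hat y),\qquad A=\nabla_yF(\hat x,\hat y),\qquad B=\nabla_xF(\hat x,\hat y),\qquad K=T_C(\hat y)\cap\hat F^\perp .$$
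The *linearized equilibrium map* is
$$\Sigma(q)=\{v\mid 0\in q+Av+N_K(v)\}.$$
Its graph is a finite union of convex polyhedral cones.

By the reduction lemma [4, Lemma 2E.4], for $(v,\xi)$ near the origin,
$$-\hat F+\xi\in N_C(\hat y+v)\iff\xi\in N_K(v).\tag{1.3}$$
Put $\varphi(x,y)=F(x,y)-\hat F-A(y-\hat y)$. For $(x,y)$ near $(\hat x,\hat y)$ we then have
$$y\in S(x)\iff y-\hat y\in\Sigma(\varphi(x,y)),\tag{1.4}$$
$$\varphi(x,y)=B(x-\hat x)+o(\|x-\hat x\|+\|y-\hat y\|).\tag{1.5}$$
By (1.3) and homogeneity, (1.1) is strongly regular at $(\hat x,\hat y)$ exactly when $\Sigma$ is single-valued and Lipschitz on $\mathbb R^m$.

**Definition 1.1.** The pair $(\hat x,\hat y)$ is *M-stationary* if there are $z\in\mathbb R^m$ and $(x^*,y^*)\in\partial f(\hat x,\hat y)$ such that
$$0\in x^*-B^{\mathrm T}z+N_\omega(\hat x),\tag{1.6}$$
$$(A^{\mathrm T}z-y^*,\,z)\in N_{\operatorname{Gph}N_K}(0,0).\tag{1.7}$$

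For the NCP, let
$$L=\{i\mid\hat y_i>0\},\qquad I_+=\{i\mid\hat F_i>0\},\qquad I_0=\{i\mid\hat y_i=\hat F_i=0\}.$$
With $w=A^{\mathrm T}z-y^*$, relation (1.7) reads [14, Lemma 2.1]
$$w_L=0,\qquad z_{I_+}=0,\qquad w_iz_i=0\ \text{ or }\ w_i<0<z_i\quad(i\in I_0).\tag{1.8}$$
Relations (1.6), (1.8) are the conditions (3.6), (3.7) of [14], with $\delta=\{i\in I_0\mid z_i\ne0\}$. The result to be improved can thus be stated as follows.

**Theorem 1.1** ([14, Theorem 3.2]). If $C=\mathbb R^m_+$, every local solution of (1.2) at which (1.1) is strongly regular is M-stationary.

We shall work with a second notion of solution.

**Definition 1.2.** The pair $(\hat x,\hat y)$ is a *pessimistic local solution* if for each neighborhood $\mathcal V$ of $\hat y$ there is a neighborhood $\mathcal U$ of $\hat x$ with the following property: for every $x\in\omega\cap\mathcal U$, some $y\in S(x)\cap\mathcal V$ satisfies $f(x,y)\ge f(\hat x,\hat y)$.

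**Remark.** Suppose that $S$ has nonempty, uniformly bounded values on $\omega$ near $\hat x$. Let $\hat x$ locally minimize $\max_{y\in S(x)}f(x,y)$ over $\omega$, and let $\hat y$ be the only maximizer at $\hat x$. Since $\operatorname{Gph}S$ is closed, the maximizers at $x\in\omega$ tend to $\hat y$ as $x\to\hat x$. Hence Definition 1.2 is satisfied.

Besides Brouwer's theorems on fixed points and on invariance of domain, we use the following facts.

*Hoffman's estimate* [9]. For a convex polyhedral cone $P$ and a linear map $R$ there is $c$ such that $\operatorname{dist}(p,P\cap\ker R)\le c\|Rp\|$ for all $p\in P$.

*Limiting calculus* [18, Chapters 6, 8–10]. If $u$ locally minimizes a finite sum of locally Lipschitz functions $f_j$ over a closed set $\Omega$, then $0\in\sum_j\partial f_j(u)+N_\Omega(u)$. The normal cone to a product is the product of the normal cones. The maps $\partial f_j$ and $N_\Omega$ have closed graphs, and $\partial f_j$ is locally bounded.

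*Mean value theorem* [1, Theorem 2.3.7]. One has $f(u')-f(u)=\langle\zeta,u'-u\rangle$ for some $u''\in[u,u']$ and $\zeta\in\operatorname{conv}\partial f(u'')$.

## 2. THE LINEARIZED EQUILIBRIUM MAP

The failure of uniqueness is measured by the subspace
$$\mathcal N=\operatorname{span}\{v'-v\mid v,v'\in\Sigma(q),\ q\in\mathbb R^m\}.$$
Since $0\in\Sigma(0)$, we have $\Sigma(0)\subset\mathcal N$. Our assumptions are the following.

**(H1)** There are a nonsingular matrix $D$ and $\kappa\ge0$ such that
$$\langle D(q'-q),v'-v\rangle\le\kappa\|D(q'-q)\|^2\quad\text{whenever } v\in\Sigma(q),\ v'\in\Sigma(q').\tag{2.1}$$

**(H2)** The orthogonal projection of $y^*$ onto $\mathcal N$ is the same vector $b$ for all $(x^*,y^*)\in\partial f(\hat x,\hat y)$.

**(H3)** $\Sigma(0)=\{0\}$.

Under (H2) we also use a weaker form of (H3):

**(H3′)** $\langle b,v\rangle<0$ for every nonzero $v\in\Sigma(0)$.

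For $D=E$, condition (H1) says that $A+N_K$ is cohypomonotone [2]. Condition (H2) is strict differentiability of $f$ along $\mathcal N$. Condition (H3) amounts to isolated calmness of $\Sigma$ at the origin, see (2.2) below.

**Proposition 2.1.**

(a) Strong regularity implies (H1), (H2) and (H3) for every locally Lipschitz $f$.

(b) If $\langle Ad,d\rangle\ge0$ for all $d\in K-K$, then (H1) holds. For the NCP it suffices that $DA$ has this property for some positive diagonal matrix $D$.

(c) If $f(x,y)=f_1(x)+f_2(x,y)$ with $f_1$ locally Lipschitz and $f_2$ continuously differentiable, then (H2) holds.

*Proof.* In (a), take $D=E$ and let $\kappa$ be a Lipschitz modulus of $\Sigma$. Here $\mathcal N=\{0\}$, so (H2) and (H3) hold.

In (b), take $D=E$ or the given diagonal matrix. In both cases $D$ maps each cone $N_K(v)$ into itself. Monotonicity of $N_K$ then gives
$$\langle D(q'-q),v'-v\rangle\le-\langle DA(v'-v),v'-v\rangle\le0 .$$

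In (c), every $(x^*,y^*)\in\partial f(\hat x,\hat y)$ has $y^*=\nabla_yf_2(\hat x,\hat y)$. □

**Lemma 2.2.** There is $c_0$ such that
$$\operatorname{dist}(v,\Sigma(0))\le c_0\|q\|\quad\text{for all } (q,v)\in\operatorname{Gph}\Sigma.\tag{2.2}$$
Under (H2) and (H3′) one can choose $c_0$ so that, in addition,
$$\|v\|\le c_0\big(\|q\|+\max\{0,-\langle b,v\rangle\}\big)\quad\text{for all } (q,v)\in\operatorname{Gph}\Sigma.\tag{2.3}$$

*Proof.* For (2.2), apply Hoffman's estimate to each convex piece of $\operatorname{Gph}\Sigma$. If (2.3) failed for every constant, homogeneity would give unit vectors $v_k\in\Sigma(q_k)$ with $q_k\to0$ and $\liminf\langle b,v_k\rangle\ge0$. A cluster point of $(v_k)$ would violate (H3′). □

**Lemma 2.3.** Under (H1), for every $\mu>\kappa$ the map $(q,v)\mapsto v-\mu Dq$ is a homeomorphism of $\operatorname{Gph}\Sigma$ onto $\mathbb R^m$.

*Proof.* If two points of the graph satisfy $v'-v=\mu D(q'-q)$, then (2.1) gives $q'=q$, and so $v'=v$. Thus the map is injective.

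Let $\Pi_K$ be the projection onto $K$. The map
$$s\mapsto(\Pi_Ks-s-A\Pi_Ks,\ \Pi_Ks)$$
is a homeomorphism of $\mathbb R^m$ onto $\operatorname{Gph}\Sigma$, with inverse $(q,v)\mapsto v-q-Av$. The composition of the two maps is a continuous, injective, positively homogeneous map of $\mathbb R^m$ into itself. By invariance of domain it is open. Its range is an open cone containing the origin, and hence equals $\mathbb R^m$. □

This yields two solvability statements. For positive semidefinite $A$, the second goes back to Robinson [16].

**Proposition 2.4.** Assume (H1).

(a) Under (H2) and (H3′), the set $\Sigma(-D^{-1}b)$ is nonempty.

(b) Under (H3), $\operatorname{dist}(\hat y,S(x))=O(\|x-\hat x\|)$ as $x\to\hat x$.

*Proof.* (a) For $\mu>2\kappa$, Lemma 2.3 gives $(q_\mu,v_\mu)\in\operatorname{Gph}\Sigma$ with $v_\mu=\mu(p_\mu+b)$, where $p_\mu=Dq_\mu$. Comparing this point with the origin in (2.1), we get
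$$\mu\langle p_\mu,p_\mu+b\rangle=\langle p_\mu,v_\mu\rangle\le\kappa\|p_\mu\|^2 .$$
Hence $\|p_\mu\|\le2\|b\|$, and
$$\langle b,v_\mu\rangle=\mu^{-1}\|v_\mu\|^2-\langle p_\mu,v_\mu\rangle\ge-4\kappa\|b\|^2 .$$
By (2.3) the vectors $v_\mu$ stay bounded as $\mu\to\infty$. Therefore $p_\mu\to-b$, and every cluster point of $v_\mu$ lies in $\Sigma(-D^{-1}b)$.

(b) Take $\mu=\kappa+1$, and let $u\mapsto(q(u),v(u))$ be the inverse of the map in Lemma 2.3. It is continuous and positively homogeneous. Together with (2.2) and (H3), this gives a constant $c_1>0$ with
$$\|v(u)\|\le c_1\|u\|,\qquad\|u\|\le c_1\|Dq(u)\| .$$
By (2.1),
$$\langle Dq(u),u\rangle\le-\|Dq(u)\|^2\le-c_1^{-2}\|u\|^2 .$$
For $x\ne\hat x$, consider the continuous map
$$G(u)=D\varphi(x,\hat y+v(u))-Dq(u)$$
on the ball $\|u\|\le c_1^2(\|DB\|+1)\|x-\hat x\|$. On its boundary, (1.5) gives
$$\langle G(u),u\rangle\ge\|u\|\big(\|x-\hat x\|-o(\|x-\hat x\|)\big)>0$$
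for $x$ near $\hat x$. By Brouwer's theorem, $G$ has a zero $u$ in the ball. By (1.4), $\hat y+v(u)\in S(x)$. □

We come to the main result of this section. A shift of $q$ in any direction close to $-D^{-1}b$ may make the equilibrium jump, but the jump cannot decrease $\langle b,\cdot\rangle$. The constants do not depend on $q$, which may be much larger than the shift.

**Proposition 2.5.** Assume (H1), let $b\in\mathbb R^m$ and put $r_0=-D^{-1}b$. There are $\rho>0$ and $c>0$ with the following property. If
$$t>0,\qquad\|r-tr_0\|\le2\rho t,\qquad v\in\Sigma(q),\qquad v'\in\Sigma(q+r),$$
then there is $d\in\mathcal N$ such that
$$\langle b,d\rangle\ge0,\qquad\|v'-v-d\|\le ct.\tag{2.4}$$

*Proof.* The set
$$\{(q,r,v,v')\mid v\in\Sigma(q),\ v'\in\Sigma(q+r)\}$$
is a union of finitely many convex polyhedral cones $P_j$. Let $P_j^0$ consist of the elements of $P_j$ with $r=0$. Let $R_j$ be the projection of $P_j$ onto the $r$-component; it is a polyhedral cone, and hence closed. Call $j$ *unfavorable* if some element of $P_j^0$ has $\langle b,v'-v\rangle<0$.

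We claim that $r_0\notin R_j$ for unfavorable $j$. By (2.1), every element of $P_j$ with $r=r_0$ satisfies
$$\langle b,v'-v\rangle\ge-\kappa\|b\|^2 .$$
If such an element existed, we could add to it a large multiple of an element of $P_j^0$ with $\langle b,v'-v\rangle<0$. The sum would lie in $P_j$, have $r=r_0$ and violate the inequality. This proves the claim.

Choose $\rho>0$ so that $r_0+2\rho\mathbb B$ misses $R_j$ for all unfavorable $j$. Since the $R_j$ are cones, a quadruple as in the statement belongs to some $P_j$ with $j$ not unfavorable. By Hoffman's estimate there is $(\tilde q,0,\tilde v,\tilde v')\in P_j^0$ whose distance from this quadruple is at most
$$c_2\|r\|\le c_2(\|r_0\|+2\rho)t,$$
with $c_2$ common to all $j$. Both $\tilde v$ and $\tilde v'$ lie in $\Sigma(\tilde q)$. Hence $d=\tilde v'-\tilde v$ belongs to $\mathcal N$, and it satisfies (2.4) with $c=2c_2(\|r_0\|+2\rho)$. □

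## 3. OPTIMALITY CONDITIONS

**Theorem 3.1.** Assume (H1), (H2) and (H3′). If $(\hat x,\hat y)$ is a pessimistic local solution, then it is M-stationary.

*Proof.* After translations we may assume $\hat x=0$, $\hat y=0$ and $f(0,0)=0$. Let $\ell$ be a Lipschitz modulus of $f$ near the origin. The map $\partial f$ is locally bounded and has a closed graph, so (H2) and the mean value theorem give
$$f(x,y+d)-f(x,y)=\langle b,d\rangle+o(\|d\|)\quad\text{as }(x,y,d)\to0,\ d\in\mathcal N.\tag{3.1}$$

*Step 1: a calm choice of equilibria.* For $x\in\omega$ near $0$, let $y(x)$ be an element of least norm in the nonempty closed set $\{y\in S(x)\mid f(x,y)\ge0\}$. By Definition 1.2, $y(x)\to0$ as $x\to0$. We show that
$$y(x)=O(\|x\|),\qquad\varphi(x,y(x))=Bx+o(\|x\|).\tag{3.2}$$

Write $y=y(x)$ and $q=\varphi(x,y)$. By (1.4) and (1.5), $y\in\Sigma(q)$ and $\|q\|\le O(\|x\|)+o(\|y\|)$. By (2.2) there is $d\in\Sigma(0)\subset\mathcal N$ with $\|y-d\|\le c_0\|q\|$. Then (3.1) gives
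$$0\le f(x,y)\le\langle b,d\rangle+o(\|d\|)+\ell(\|x\|+c_0\|q\|).$$
It follows that $-\langle b,y\rangle\le O(\|x\|)+o(\|y\|)$. Now (2.3) yields $\|y\|\le O(\|x\|)+o(\|y\|)$. This proves the first relation in (3.2), and the second follows from (1.5).

*Step 2: a lower bound for all shifted equilibria.* Take $r_0$, $\rho$ and $c$ from Proposition 2.5, and take $v_0\in\Sigma(r_0)$ from Proposition 2.4 (a). Put
$$\gamma=\max\{\ell c+1,\ \ell\|v_0\|\}.$$
Fix $M\ge1$. For $t>0$ define the closed set
$$Z_t=\{(x,r,v)\mid x\in\omega,\ \|x\|\le Mt,\ \|r-tr_0\|\le\rho t,\ v\in\Sigma(Bx+r)\}.$$
It contains $(0,tr_0,tv_0)$. In the rest of this step, $O(t)$ and $o(t)$ are uniform over $Z_t$ but may depend on $M$.

Let $(x,r,v)\in Z_t$, and put $y=y(x)$ and $q=\varphi(x,y)$. By (3.2), $Bx+r=q+r'$ with $r'=r+o(t)$. For small $t$ we thus have $\|r'-tr_0\|\le2\rho t$. Proposition 2.5 gives $d\in\mathcal N$ with
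$$\langle b,d\rangle\ge0,\qquad\|v-y-d\|\le ct .$$
In particular, $-\langle b,v\rangle\le\|b\|(\|y\|+ct)=O(t)$. By (2.3), $v=O(t)$. Hence $d=O(t)$, and $Z_t$ is compact. Using (3.1) we obtain
$$f(x,v)\ge f(x,y+d)-\ell ct\ge f(x,y)+\langle b,d\rangle-o(t)-\ell ct .$$
Consequently, for all sufficiently small $t$,
$$f(x,v)\ge-\gamma t\ \text{ on } Z_t,\qquad f(0,tv_0)\le\gamma t.\tag{3.3}$$
The constant $\gamma$ does not depend on $M$.

*Step 3: bounded approximate multipliers.* Put $\sigma=3\gamma/\rho^2$ and $\varepsilon=3\gamma/M$. Let $(x_t,r_t,v_t)$ minimize
$$f(x,v)+\varepsilon\|x\|+\frac\sigma t\|r-tr_0\|^2$$
over $Z_t$. Comparison with $(0,tr_0,tv_0)$ and (3.3) give
$$\varepsilon\|x_t\|+\frac\sigma t\|r_t-tr_0\|^2\le2\gamma t .$$
Therefore $\|x_t\|<Mt$ and $\|r_t-tr_0\|<\rho t$, so both inequalities in the definition of $Z_t$ are inactive.

Replace the variable $r$ by $\xi=-(Bx+r+Av)$. The corresponding point $(x_t,v_t,\xi_t)$ locally minimizes
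$$f(x,v)+\varepsilon\|x\|+\frac\sigma t\|\xi+Bx+Av+tr_0\|^2$$
over the product $\omega\times\operatorname{Gph}N_K$. Put $z_t=2\sigma(r_t-tr_0)/t$. At this point the gradient of the last term is $-(B^{\mathrm T}z_t,A^{\mathrm T}z_t,z_t)$. The limiting calculus gives $(x_t^*,y_t^*)\in\partial f(x_t,v_t)$ with
$$0\in x_t^*-B^{\mathrm T}z_t+\varepsilon\mathbb B+N_\omega(x_t),\qquad(A^{\mathrm T}z_t-y_t^*,z_t)\in N_{\operatorname{Gph}N_K}(v_t,\xi_t).\tag{3.4}$$
Moreover,
$$\|z_t\|\le2\sigma\rho=6\gamma/\rho,\tag{3.5}$$
independently of $M$ and $t$.

*Step 4: the limit.* For $M=1,2,\dots$ choose $t$ so small that the preceding steps apply and $\|(x_t,v_t,\xi_t)\|\le1/M$. Along this sequence $\varepsilon\to0$, while $z_t$ and $(x_t^*,y_t^*)$ remain bounded. Pass to a convergent subsequence in (3.4). Since the subdifferential and the normal cones have closed graphs, we obtain (1.6) and (1.7). □

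For the original program (1.2) this gives the following result.

**Theorem 3.2.** Assume (H1), (H2) and (H3). If $(\hat x,\hat y)$ is a local solution of (1.2), then it is M-stationary.

*Proof.* By Proposition 2.4 (b), for $x$ near $\hat x$ there are equilibria in $S(x)$ that tend to $\hat y$ as $x\to\hat x$. If $x\in\omega$, they are feasible in (1.2), so eventually their objective values are at least $f(\hat x,\hat y)$. Thus $(\hat x,\hat y)$ is a pessimistic local solution. Since (H3) implies (H3′), Theorem 3.1 applies. □

By Proposition 2.1 (a), Theorem 1.1 is a special case. For monotone problems the assumptions become explicit.

**Corollary 3.2.1.** Let $C=\mathbb R^m_+$, let $(\hat x,\hat y)$ be a local solution of (1.2), and let $f$ be as in Proposition 2.1 (c). Put $J=L\cup I_0$. Suppose that $A_{J,J}$ is positive semidefinite, not necessarily symmetric, and that the linear system
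$$d_{I_+}=0,\quad(Ad)_L=0,\quad d_{I_0}\ge0,\quad(Ad)_{I_0}\ge0,\quad\big(A_{J,J}+(A_{J,J})^{\mathrm T}\big)d_J=0\tag{3.6}$$
has only the solution $d=0$. Then (1.6) and (1.8) hold for some $z$ and some $(x^*,y^*)\in\partial f(\hat x,\hat y)$.

*Proof.* Proposition 2.1 gives (H1) and (H2). For $d_{I_+}=0$, the last equation in (3.6) is equivalent to $\langle Ad,d\rangle=0$. Hence (3.6) describes $\Sigma(0)$. □

**Remark.** Let (1.1) be the Karush–Kuhn–Tucker system of a convex lower-level program with inequality constraints and $C^2$ data. Here $y$ consists of the primal variable and the multiplier, and $A$ is positive semidefinite. Condition (H3) holds if the multiplier is unique and the ordinary second-order sufficient condition is satisfied. Indeed, if $(u,\mu)\in\Sigma(0)$, then $u$ is a critical direction on which the Hessian form of the Lagrangian vanishes, so $u=0$. Adding a small positive multiple of $\mu$ to the multiplier then gives another multiplier, so $\mu=0$. Thus, for $f$ as in Proposition 2.1 (c), Theorem 3.2 needs neither linear independence of the active gradients nor the strong second-order condition. The objective may depend on the multiplier.

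We now show that (H3) is the exact condition on $A$ within the class (H1), and that (H3′) is the exact condition on $A$ and $\nabla_yf$.

**Proposition 3.3.** Fix $C$, $\hat y$ and $\hat F$ with $-\hat F\in N_C(\hat y)$, and a matrix $A$ satisfying (H1).

(a) If (H3) fails, there are polynomial $F$ and $f$, with the prescribed $\hat F$ and $A$ and with $\omega=\mathbb R$, for which $(0,\hat y)$ is a local solution of (1.2) but is not M-stationary.

(b) Let $\beta\in\mathbb R^m$ satisfy $\langle\beta,\bar v\rangle\ge0$ for some nonzero $\bar v\in\Sigma(0)$. There are polynomial $F$ and $f$, with the prescribed $\hat F$ and $A$, with $\nabla_yf(0,\hat y)=\beta$ and with $\omega=\mathbb R_+$, for which $(0,\hat y)$ is a pessimistic local solution but is not M-stationary.

*Proof.* Let $\bar v\in\Sigma(0)$ be a unit vector, chosen in (b) with $\langle\beta,\bar v\rangle\ge0$. Put $\bar q=-D^{-1}\bar v$. If $v\in\Sigma(\bar q)$, then (2.1), applied to $(0,\tau\bar v)$ and $(\bar q,v)$, gives $\tau-\langle\bar v,v\rangle\le\kappa$ for all $\tau>0$. This is impossible. Hence $\Sigma(\tau\bar q)=\emptyset$ for all $\tau>0$. Below we write $v=y-\hat y$.

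(a) Take $F=\hat F+Av+x^2\bar q$ and $f=x$. By (1.4), all feasible points near $(0,\hat y)$ have $x=0$, so this pair is a local solution. Since $B=0$, relation (1.6) would read $0=1$.

(b) Take
$$F=\hat F+Av+(\|v\|^2-x)^2\,\bar q,\qquad f=\langle\beta,v\rangle+\|v\|^2-x .$$
Near $(0,\hat y)$, the equilibria are given by $v\in\Sigma(0)$ and $\|v\|^2=x$. For small $x\ge0$, the choice $v=\sqrt x\,\bar v$ gives an equilibrium with $f\ge0$. So Definition 1.2 is satisfied. Again $B=0$, and (1.6) would read $0\in-1+\mathbb R_-$. □

The first example shows that Theorem 3.2 does not follow from the qualification conditions recalled in the Introduction.

**Example 3.1.** Let $C=\mathbb R^2_+$, $\omega=\mathbb R$ and
$$F(x,y)=(y_1-y_2+x,\ \ y_1-x^2),\qquad f(x,y)=2y_2-x .$$
The equilibrium is $(x^2,x+x^2)$ for $x\ge0$ and $(-x,0)$ for $-1<x<0$. Hence the origin is a strict local solution. There
$$A=\begin{bmatrix}1&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.$$
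The matrix $A$ is positive semidefinite and (3.6) forces $d=0$, so Corollary 3.2.1 applies. The unique multiplier is $z=(-1,1)$, with $w=(0,-1)$. On the other hand:

- Strong regularity fails, because $\Sigma((1,0))=\{0\}\times[0,1]$.
- There is an abnormal multiplier, namely $z=(0,1)$ with $w=(1,0)$.
- Calmness fails. For $x>0$, the point $(x,0,0)$ violates the constraints by $x^2$ and has objective value $-x$.
- Guignard's condition fails. The direction $(1,0,0)$ satisfies the linearized complementarity constraints and decreases $f$.
- Asymptotic regularity fails. Replace $B$ by $\nabla_xF(x,y)$ for some $x>0$. Then $z=(0,1/(2x))$ and $w=(1/(2x),0)$ solve (1.6), (1.8) for $(x^*,y^*)=(-1,0,0)$, whereas no solution exists for $x=0$.

For an instance of Theorem 3.1 in which (H3) fails, replace the first component of $F$ by $y_1-y_2+1$ and take $f=y_2$. Then $S(0)=\{0\}\times[0,1]$, and $S(x)=\{(x^2,1+x^2)\}$ for $x\ne0$. The pair $\hat x=0$, $\hat y=(0,1)$ is a pessimistic local solution. Here $\Sigma(0)=\{0\}\times\mathbb R_-$, so (H3′) holds.

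The second example concerns the remaining assumptions.

**Example 3.2.** In each case $C$ is a nonnegative orthant, $\omega$ is the whole space and the reference pair is the origin.

(a) *Condition (H1) cannot be dropped from Theorem 3.2.* For $F=-y-x^2$ and $f=x$, conditions (H2) and (H3) hold. The origin is the only feasible point, and (1.6) fails.

(b) *In Theorem 3.1, condition (H1) cannot be replaced by strict copositivity.* Let
$$F=(y_1+2y_2-x_1,\ 2y_1+y_2-x_2),\qquad f=y_1+y_2-\tfrac12(x_1+x_2).$$
Conditions (H2) and (H3) hold. An equilibrium with $f\ge0$ is $(x_1,0)$ if $x_1\ge\max\{x_2,0\}$, is $(0,x_2)$ if $x_2\ge\max\{x_1,0\}$, and is $0$ if $x\le0$. So the origin is a pessimistic local solution. But (1.6) forces $z=(\frac12,\frac12)$, and then $w=(\frac12,\frac12)$ violates (1.8).

(c) *Condition (H2) cannot be dropped from Theorem 3.1.* Let
$$F_1=F_2=y_1+y_2-x_1,\qquad f=|y_1-y_2+x_2|-x_1 .$$
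Conditions (H1) and (H3) hold. The largest value of $f$ on $S(x)$ is $|x_2|+\max\{0,-x_1\}$, so the origin is a pessimistic local solution. But (1.6) forces $y^*=0$ and $z_1+z_2=1$. Then $w=(1,1)$, and (1.8) would require $z=0$.

## 4. CONCLUSION

For cohypomonotone equilibria over polyhedra and objectives satisfying (H2), the optimality conditions of [14] require only isolated calmness of the linearized equilibrium map. They also hold at pessimistic local solutions under the weaker condition (H3′). The multiplier bound (3.5) involves neither $\nabla_xF$ nor $\omega$, which is why no condition on these data is needed.

Polyhedrality is used essentially in Proposition 2.5, and we make no claim for curved sets $C$. We also do not know whether (H2) can be omitted from Theorem 3.2, since Example 3.2 (c) concerns only pessimistic solutions.
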